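# Sharp Comparison Theorems for Preconditioners of a Given Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The simplest preconditioner with a prescribed sparsity pattern is obtained by deleting the entries of $A$ that lie outside the pattern. We ask how much better any other matrix with that pattern can be. All preconditioners here are symmetric positive definite (SPD), as is $A$, and we measure them by

$$\kappa(M^{-1}A)=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A).$$

Greenbaum and Rodrigue [9, Theorem 3] gave an answer within the class of regular splittings. Write $\kappa_i=\kappa(M_i^{-1}A)$. For splittings $M_2\ge M_1$ satisfying Varga's hypotheses and $\lambda_{\max}(M_2^{-1}A)\ge1$, they proved $\kappa_1<2\kappa_2$. For arbitrary tridiagonal preconditioners they made three conjectures from numerical evidence. We prove the following.

1.) Their bound improves to $\kappa_1\le2\kappa_2^2/(\kappa_2+1)$, under weaker hypotheses, and this is sharp. When $M_1$ is the truncation of a Stieltjes matrix, the condition on $\lambda_{\max}$ is unnecessary (Theorem 1).

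2.) For a Stieltjes matrix, truncation can be compared with *every* SPD matrix of the same pattern. The factor 2 then acquires a correction that depends on the distances spanned by the deleted entries. Both the factor and the order of the correction are sharp (Theorem 2). For 5-point diffusion operators of bounded contrast, in the natural ordering and with bandwidth $o(h^{-1})$, the factor is $1+o(1)$ (Theorem 6).

3.) Conjectures 1 and 3 of [9] are true. They concern tridiagonal preconditioners for the naturally ordered 5-point Laplacian and for its interface Schur complement. We find the exact leading constants and extend the lower bounds to wider bands (Theorems 3 and 5).

4.) Conjecture 2 of [9] says that both extreme eigenvalues are multiple for an optimal tridiagonal preconditioner of the Laplacian. We prove it for all sufficiently small $h$ (Theorem 4), but not for every $h$.

We write $B[u]=u^*Bu$ and use $|u|$ for the Euclidean norm. The symbol $\le$ compares matrices entrywise, and $\preceq$ is the semidefinite order. A *pattern* $P$ is a symmetric set of positions containing the diagonal, which we also regard as a graph. A matrix has *bandwidth* $w$ if its entries vanish for $|i-j|>w$.

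Call a pair $(X,Y)$ of nonzero positive semidefinite matrices *admissible* if $X$ and $Y$ agree on $P$. We will need the following standard form of semidefinite duality; compare [12,13,14].

**Lemma 1.** Let $M$ have pattern $P$ and be scaled so that $M\preceq A\preceq\kappa M$, where $\kappa=\kappa(M^{-1}A)$. Every admissible pair satisfies

$$\operatorname{tr}(AY)\le\kappa\operatorname{tr}(AX),$$

with equality exactly when $(A-M)X=0$ and $(\kappa M-A)Y=0$. If $M$ is optimal for $P$, some admissible pair gives equality.

*Proof:* The first assertion follows from

$$\kappa\operatorname{tr}(AX)-\operatorname{tr}(AY)=\kappa\operatorname{tr}((A-M)X)+\operatorname{tr}((\kappa M-A)Y).$$

If $M$ is optimal, no symmetric $M'$ with pattern $P$ makes both $A-M'$ and $\kappa M'-A$ positive definite. By separation, there are $X,Y\succeq0$, not both zero, such that

$$\kappa\operatorname{tr}((A-M')X)+\operatorname{tr}((\kappa M'-A)Y)\le0$$

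for all such $M'$. The coefficient of $M'$ must vanish. Hence the pair is admissible, and it gives equality. □

## 2. Theoretical Results.

The classical comparisons with arbitrary competitors concern diagonal and block diagonal patterns. The diagonal or block diagonal of $A$ is optimal in the 2-cyclic case [6,7]. In general it is optimal up to the maximum number of nonzeros per row [16], or the number of blocks [4], respectively. Jambulapati et al. [11] showed that the condition number given by the diagonal is at most the square of the optimal one. The later literature on regular splittings mostly compares spectral radii [15,18]. The following result, which also appears in [8, Chapter 10], is the closest one known to us.

**Definition.** A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$ [17]. A *Stieltjes matrix* is an SPD matrix with nonpositive off-diagonal entries. The *truncation* $A_P$ agrees with $A$ on $P$ and is zero elsewhere.

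If $A$ is a Stieltjes matrix, then so is $A_P$, and it defines a regular splitting [17].

**Theorem (Greenbaum & Rodrigue).** Let $A,M_1,M_2$ be SPD, with $A^{-1}>0$. Suppose the splittings $A=M_i-N_i$ are regular, $N_2\ge N_1$, $N_1\ne0$, $N_2\ne N_1$, and $\lambda_{\max}(M_2^{-1}A)\ge1$. Then $\kappa_1<2\kappa_2$.

Their argument actually yields $2\kappa_2-1$. The sharp bound requires a separate estimate of the largest eigenvalue.

**Theorem 1.** Let $A,M_1,M_2$ be SPD, let $A=M_1-N$ be regular, and let $M_2\ge M_1$. Then

$$\lambda_{\max}(M_1^{-1}A)\le\frac{2\kappa_2}{\kappa_2+1}.\tag{2.1}$$

Suppose also that either

(i) $\lambda_{\max}(M_2^{-1}A)\ge1$, or

(ii) $M_1$ is a Stieltjes matrix with the same diagonal as $A$.

Then

$$\kappa_1\le\frac{2\kappa_2^2}{\kappa_2+1}.\tag{2.2}$$

For every value $\kappa_2>1$, equality holds in a limit of examples that satisfy all the hypotheses of Greenbaum and Rodrigue.

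*Proof:* Put $Q=M_2-M_1\ge0$, and let $\alpha\le\beta$ be the extreme eigenvalues of $M_2^{-1}A$. The inequalities $\alpha M_2\preceq A\preceq\beta M_2$ become

$$N+\alpha Q\preceq(1-\alpha)M_1,\qquad N+\beta Q\succeq(1-\beta)M_1.\tag{2.3}$$

By the first of these and the Perron–Frobenius theorem, the nonnegative matrix $M_1^{-1}(N+\alpha Q)$ has spectral radius at most $1-\alpha$. It dominates the entries of both $M_1^{-1}N$ and $M_1^{-1}(N-\alpha Q)$ in absolute value. Therefore

$$\rho:=\rho(M_1^{-1}N)\le1-\alpha,\qquad N-\alpha Q\succeq-(1-\alpha)M_1.$$

Add $\beta$ times the last inequality to $\alpha$ times the second inequality in (2.3). The matrix $Q$ cancels, leaving $(\alpha+\beta)N\succeq(\alpha-\beta)M_1$. This is (2.1).

Since $\lambda_{\min}(M_1^{-1}A)=1-\rho$, the bound (2.2) will follow from $1-\rho\ge\alpha/\beta$. This is immediate if $\beta\ge1$. Otherwise (ii) holds, and $A_{ii}\le\beta(A_{ii}+Q_{ii})$. For a Perron vector $v\ge0$ of $M_1^{-1}N$,

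$$Q[v]\ge(\beta^{-1}-1)\sum_iA_{ii}v_i^2\ge(\beta^{-1}-1)M_1[v].$$

Hence $\alpha\le A[v]/M_2[v]\le\beta A[v]/M_1[v]=\beta(1-\rho)$.

For sharpness, let $K>1$ and $\sigma=(K-1)/(K+1)$, and take

$$A=\begin{pmatrix}1&-\sigma&-\epsilon\\-\sigma&1&-\epsilon\\-\epsilon&-\epsilon&1/K\end{pmatrix},\qquad M_1=I,\qquad M_2=\operatorname{diag}(1+\sigma,1+\sigma,1).$$

For small $\epsilon>0$, $A$ is an irreducible Stieltjes matrix, and $(1,-1,0)^T$ is an eigenvector of $M_2^{-1}A$ with eigenvalue 1. Thus all the hypotheses hold. At $\epsilon=0$ we have $\kappa_2=K$ and $\kappa_1=2K^2/(K+1)$. □

By case (ii), the truncation of a Stieltjes matrix satisfies (2.2) against every SPD matrix $M_2\ge A$ with pattern $P$, since such a matrix has $M_2\ge A_P$.

We next remove all sign conditions on the competitor. The tool is the following classical inequality [1, Chapter 11]. It applies in particular to finite cosine sums with frequencies at most $b$.

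**Theorem (Bernstein).** If $F$ is entire of exponential type at most $b$ and is bounded on the real line, then $\sup_{\mathbb R}|F'|\le b\sup_{\mathbb R}|F|$.

**Theorem 2.** Let $A$ be a Stieltjes matrix of order $n$, and put $\lambda=\lambda_{\min}(\operatorname{diag}(A)^{-1}A)$. Let $M$ be any SPD matrix with pattern $P$, and put $\kappa=\kappa(M^{-1}A)$.

(a) Let $\ell\le\infty$ be the smallest distance in the graph $P$ between indices $i,j$ with $(A_P-A)_{ij}\ne0$. Then

$$\kappa(A_P^{-1}A)\le2\left(1+\frac{32\log^2n}{\lambda\ell^2}\right)\kappa-1.$$

(b) Suppose that $P$ has bandwidth $w$ and that every nonzero entry of $A_P-A$ has $|i-j|\ge L$. Then

$$\kappa(A_P^{-1}A)\le2\left(1+\frac{\pi^2w^2}{2\lambda L^2}\right)\kappa-1.$$

The case $\ell=\infty$ uses the familiar block diagonal argument [4,16]. For finite distances we adapt IMS localization from the theory of Schrödinger operators [3].

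*Proof:* After a diagonal congruence and a scaling of $M$, assume that $\operatorname{diag}(A)=I$ and $M\preceq A\preceq\kappa M$. The nonnegative matrix $I-A$ has spectral radius below 1, so $0\preceq M\preceq2I$.

Put $N=A_P-A$, and let $v\ge0$ be a unit Perron vector, so that $Nv=\rho A_Pv$. Then

$$\kappa(A_P^{-1}A)\le\frac{1+\rho}{1-\rho}=2\frac{A_P[v]}{A[v]}-1.\tag{2.4}$$

We will construct vectors $z_k$ such that $\sum_kz_kz_k^*$ has entries $\Phi_{ij}v_iv_j$, where $\Phi$ is real and

$$\Phi_{ii}=1,\qquad\Phi_{ij}\le1,\qquad\Phi_{ij}\le\epsilon\ \text{ if }N_{ij}\ne0,\qquad\sum_kM[z_k]\le M[v]+\delta.$$

The signs of the entries of $A$ then give $\sum_kA[z_k]\ge A_P[v]-\epsilon N[v]\ge(1-\epsilon)A_P[v]$. Since $A[v]\ge\lambda$, it follows that

$$\frac{A_P[v]}{A[v]}\le\frac{1+\delta/\lambda}{1-\epsilon}\,\kappa.\tag{2.5}$$

The sum over $k$ may also be an expectation.

For (b), put $z_\theta=(e^{\mathrm ij\theta}v_j)_j$. Let $g(t)=\cos(\pi t/L)$ for $|t|\le L/2$ and $g(t)=0$ otherwise. Give $\theta$ the probability density proportional to $|\hat g|^2$. Its characteristic function is the normalized autocorrelation of $g$ (the Bohman kernel), which vanishes outside $(-L,L)$. So we may take $\epsilon=0$. Also $\mathbb E\theta^2=\pi^2/L^2$ by Plancherel's theorem.

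The function $F(\theta)=M[z_\theta]$ is a cosine polynomial of degree at most $w$ with $|F-1|\le1$. Bernstein's inequality gives $F(\theta)\le F(0)+w^2\theta^2/2$. Thus we may take $\delta=\pi^2w^2/(2L^2)$, proving (b).

For (a) with $\ell=\infty$, let the $z_k$ be the restrictions of $v$ to the components of $P$. Then $\epsilon=\delta=0$.

Otherwise $2\le\ell<n$. Put $\xi=\log^2n/(\lambda\ell^2)$, so that $\xi\ge n^{-2}$. If $\ell<3\log n$, then $A_P[v]/A[v]\le1/\lambda\le9\xi$, and (2.4) suffices. So assume $\zeta:=3\log n/\ell\le1$. With $d$ denoting distance in $P$, define

$$\chi_k(i)=\frac{e^{-\zeta d(k,i)}}{\big(\sum_le^{-2\zeta d(l,i)}\big)^{1/2}},\qquad z_k=(\chi_k(i)v_i)_i.$$

We have $\sum_k\chi_k(i)^2=1$, and the denominators are at least 1. Hence $\Phi_{ij}\le\min(1,ne^{-\zeta d(i,j)})$, and we may take $\epsilon=n^{-2}$.

Fix $k$, write $z=z_k$, and put $g_i=\log\chi_k(i)$ on the component of $k$. Along an edge of $P$, $|g_i-g_j|\le2\zeta$. Summing over this component, we have

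$$M[z]-\sum_{i,j}M_{ij}\chi_k(i)^2v_iv_j=-\sum_{i,j}M_{ij}z(i)z(j)\big(\cosh(g_i-g_j)-1\big).\tag{2.6}$$

The cosine sum $F(t)=M[(e^{\mathrm itg_j}z(j))_j]$ has frequencies at most $2\zeta$ and values in $[0,2|z|^2]$. Therefore $|F^{(2q)}(0)|\le(2\zeta)^{2q}|z|^2$ for $q\ge1$. Expanding the hyperbolic cosine bounds (2.6) by

$$\sum_{q\ge1}\frac{|F^{(2q)}(0)|}{(2q)!}\le(\cosh2\zeta-1)|z|^2\le3\zeta^2|z|^2.$$

Summing over $k$ shows that we may take $\delta=3\zeta^2$. The factor in (2.5) is then $(1+27\xi)/(1-n^{-2})\le1+32\xi$. □

Two examples show that (a) is sharp.

*The bound $2\kappa-1$ for $\ell=\infty$.* Let $B=(\mathbf1\mathbf1^T-I)/(b-1)$ have order $b$, let $0<\rho<1$, and put

$$A=I-\rho\,B\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $P$ consist of the $2\times2$ diagonal blocks. Then $A_P=I$ and $\kappa(A)=(1+\rho)/(1-\rho)$. Using the basis $(1,\pm1)/\sqrt2$ in each block turns $A$ into $(I-\rho B)\oplus(I+\rho B)$. A matrix with pattern $P$ can scale these two summands independently. It can therefore attain the larger of their condition numbers, which tends to $1/(1-\rho)$ as $b\to\infty$.

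*The correction term.* Take a 3-regular graph on $q$ vertices from a family whose Laplacian spectral gap is bounded away from zero [10]. Form $P$ by replacing each edge with a path of $k$ edges, where $1\le k\le q$. Then $n\asymp kq$.

Let $G$ be the Laplacian of $P$. If $z$ has mean zero on the original vertices, the sum of $z^2$ over those vertices is $O(k)G[z]$. Cauchy–Schwarz along the paths then gives $|z|^2=O(k^2)G[z]$. So the spectral gap of $G$ is at least a constant times $k^{-2}$.

For a small constant $c_0$ and large $q$, balls of radius $c_0k\log n$ contain fewer than $n/2$ vertices. By Dirac's theorem [5], a graph of minimum degree at least $n/2$ is Hamiltonian. Hence there is a cycle through all $n$ vertices whose steps have $P$-distance greater than $c_0k\log n$. Let $G'$ be its Laplacian, and for $0<\epsilon\le1$ put

$$A=G+k^{-2}G'+\epsilon I,\qquad M=G+\epsilon I.$$

Then $\kappa(M^{-1}A)=O(1)$ and $\lambda\asymp\epsilon$. Testing with $\mathbf1$ and with a coordinate vector gives $\kappa(A_P^{-1}A)\ge2/(\epsilon k^2)$. This is at least a constant times $\log^2n/(\lambda\ell^2)$. In particular, no constant factor holds for all patterns and all competitors.

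## 3. Results for the 5-Point Laplacian.

Let $A$ be the 5-point Dirichlet Laplacian on an $m\times m$ grid, with diagonal entries 4. The unknowns $u(r,c)$ are numbered row by row, and $h=1/(m+1)$. All implied constants in this section are absolute.

Denote row $r$ by $u_r$, with $u_0=u_{m+1}=0$, and its end values by $a_r=u(r,1)$ and $b_r=u(r,m)$. Then $A[u]=V(u)+H(u)+S(u)$, where

$$V(u)=\sum_{r=0}^m|u_{r+1}-u_r|^2,\qquad H(u)=\sum_r\sum_{c=1}^{m-1}\big(u(r,c+1)-u(r,c)\big)^2,\qquad S(u)=\sum_r(a_r^2+b_r^2).$$

We also apply $H$ and $S$ to single rows. Let $J$ change the sign of every other row, and put

$$\mu=2-2\cos\pi h,\qquad\nu=2-2\cos(\pi/m).$$

Then $V(u)\ge\mu|u|^2$ and $V(Ju)=4|u|^2-V(u)$.

### 3.1. Tridiagonal and Banded Preconditioning for A.

Conjecture 1 of [9] asserts that tridiagonal preconditioners cannot improve on the order $h^{-2}$.

**Theorem 3.** For $1\le w<m$, every SPD matrix $M$ of bandwidth $w$ satisfies

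$$\kappa(M^{-1}A)\ge\frac2{\pi^2}(m+1-w)^2.$$

The optimal condition number for tridiagonal $M$ is

$$\kappa_h=\frac2{\pi^2}\left(h^{-2}-h^{-1}\right)+O(1).$$

For $h=1/5,1/6,1/7$, the eigenvalues in Table 1 of [9] give $\kappa_h\approx4.46,\ 6.46,\ 8.90$. The remainder in the formula is about $0.4$ in each case.

The upper bound uses the entries that link the end of one row to the start of the next. Fix $\gamma=300$, assume $\gamma h<1$, and define

$$E(u)=H(u)+\gamma hS(u)+(1-\gamma h)\sum_{r=0}^m(b_r+a_{r+1})^2.\tag{3.1}$$

Let $\varphi_c=\sin(\pi(c-\tfrac12)/m)$ for $1\le c\le m$. Then $|\varphi|^2=m/2$ and $p:=\varphi_1=\varphi_m\le2h$. Decompose each row as

$$u_r=t_r\varphi+e_r,\qquad e_r\perp\varphi,\tag{3.2}$$

and let $a'_r,b'_r$ be the end values of $e_r$.

**Lemma 2.** With $\nu'=\nu-288\gamma h^4$, we have

$$E(e)\ge2\nu|e|^2,\qquad E(u)\ge\nu'|u|^2-h^2V(u)+\tfrac14E(e).$$

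*Proof:* On one row, the form $H+2S$ has eigenvalues $2-2\cos(k\pi/m)$, $1\le k\le m$. The first is $\nu$, with eigenvector $\varphi$, and the second is at least $3\nu$.

Let $l$ interpolate the end values of $e_r$ linearly, and put $z=e_r-l$. Let $\Pi$ be the orthogonal projection onto $\varphi^\perp$. Since $S(z)=0$, we have $3\nu|\Pi z|^2\le H(z)\le H(e_r)$. Also $|l|^2\le mS(e_r)$. From $e_r=\Pi z+\Pi l$ we get

$$2\nu|e_r|^2\le3\nu|\Pi z|^2+6\nu|l|^2\le H(e_r)+\gamma hS(e_r).$$

This proves the first inequality.

Next write $E=H+2S-W$, where

$$W(u)=\gamma hS(u)+(1-\gamma h)\sum_{r=0}^m(b_r-a_{r+1})^2.$$

Since $\varphi$ is in the kernel of the form $H+2S-\nu|\cdot|^2$,

$$E(u)-\nu|u|^2=E(e)-\nu|e|^2-\big(W(u)-W(e)\big).$$

Substitute $a_r=pt_r+a'_r$ and $b_r=pt_r+b'_r$, and put $\delta_r=t_r-t_{r+1}$. Young's inequality on the cross terms gives

$$W(u)-W(e)\le18\gamma hp^2|t|^2+\frac{17p^2}{\gamma h}\sum_r\delta_r^2+\frac{\gamma h}4S(e).$$

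Now $|t|^2\le4h|u|^2$ and $\sum\delta_r^2\le4hV(u)$. So the right side is at most $288\gamma h^4|u|^2+h^2V(u)+E(e)/4$. Finally, $E(e)-\nu|e|^2\ge E(e)/2$ by the first inequality. □

*Proof of Theorem 3:* For the lower bound we use the sign change of [6,7], after clearing $w$ columns. If $x$ vanishes in the last $w$ columns, then nonzero entries in different rows have indices more than $w$ apart. Hence $M[Jx]=M[x]$, and

$$\kappa(M^{-1}A)\ge A[Jx]/A[x].\tag{3.3}$$

Take $x(r,c)=\sin(\pi rh)\sin(\pi c/(m+1-w))$ for $c\le m-w$. With $\nu_w=2-2\cos(\pi/(m+1-w))\ge\mu$, the ratio in (3.3) is

$$\frac{4-\mu+\nu_w}{\mu+\nu_w}\ge\frac4{\mu+\nu_w}\ge\frac2{\pi^2}(m+1-w)^2.$$

In particular, $\kappa_h\ge4/(\mu+\nu)$.

For the upper bound, let $h$ be small and define an SPD tridiagonal matrix $M_0$ by

$$M_0[u]=\tfrac12E(Ju)+\beta|u|^2,\qquad\beta=(1-h^2/2)\mu+\nu'/2.$$

Since $E(u)+E(Ju)=2H(u)+2S(u)$, Lemma 2 gives

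$$A[u]-M_0[u]\ge(1-h^2/2)\big(V(u)-\mu|u|^2\big)+\tfrac18E(e)\ge0.\tag{3.4}$$

With $\eta=\beta+\nu'/2=\mu+\nu-O(h^4)$, it also gives

$$M_0[Ju]\ge\eta|u|^2-\tfrac12h^2V(u)+\tfrac18E(e).$$

By (3.1) and (3.2), $H(u)+S(u)\le2\nu|u|^2+2E(e)/(\gamma h)$. Therefore

$$A[Ju]\le(4+2\nu)|u|^2-V(u)+\frac2{\gamma h}E(e).$$

Put $\kappa'=(4+2\nu)/\eta\sim2/(\pi h)^2$. For small $h$ we have $\kappa'h^2/2\le1$ and $\kappa'/8\ge2/(\gamma h)$. Comparing terms gives $A\preceq\kappa'M_0$. Thus

$$\frac4{\mu+\nu}\le\kappa_h\le\kappa'=\frac4{\mu+\nu}+O(1).\tag{3.5}$$

The result follows from $\mu+\nu=2\pi^2h^2(1+h+O(h^2))$. □

### 3.2. Multiplicity of the Extreme Eigenvalues.

**Theorem 4.** For all sufficiently small $h$, and for every optimal tridiagonal preconditioner $M$, the smallest and largest eigenvalues of $M^{-1}A$ each have multiplicity at least two.

The idea is that a simple extreme eigenvalue would force a symmetric certificate of rank one in Lemma 1. Its zeros would have to switch from one side of the square to the other, and the switch costs more energy than (3.4) allows.

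*Proof:* Write $\kappa=\kappa_h$, and scale $M$ as in Lemma 1. Call an admissible pair *tight* if it gives equality there. Suppose that one of the extreme eigenvalues is simple.

*Step 1. A symmetric tight pair of rank one.* Take a tight pair. One of its members has the form $zz^T$. The other is $ZZ^T$, where the rows of $Z$ are $Z_j=z_j\omega_j$ with unit vectors $\omega_j$. Admissibility gives $\omega_j=\omega_{j+1}$ whenever $z_jz_{j+1}\ne0$. Tightness gives $AZ=MZ$ or $AZ=\kappa MZ$.

Suppose $z_j\ne0$. Row $j$ of $MZ$ is a multiple of $\omega_j$, and so are the diagonal and horizontal terms in row $j$ of $AZ$. Hence $Z_{j-m}+Z_{j+m}$ is a multiple of $\omega_j$, where missing rows count as zero. Induction along each column of the grid shows that $\omega_{j+m}=\pm\omega_j$ whenever $z_jz_{j+m}\ne0$.

Choose a vector $\xi$ orthogonal to none of the $\omega_j$, and put $\epsilon_j=\operatorname{sign}\langle\xi,\omega_j\rangle$. Replacing $Z$ by the vector $(\epsilon_jz_j)_j$ changes neither the tridiagonal part of $ZZ^T$ nor $\operatorname{tr}(AZZ^T)$. We obtain a tight pair $(xx^T,yy^T)$ with

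$$y_j=\epsilon_jx_j,\qquad\epsilon_j=\epsilon_{j+1}\ \text{ whenever }x_jx_{j+1}\ne0.\tag{3.6}$$

The form $\kappa A[x]-A[y]=\sum(\kappa-\epsilon_j\epsilon_k)A_{jk}x_jx_k$ has nonpositive off-diagonal coefficients. It therefore does not increase when each $x_j$ is replaced by $|x_j|$, and by Lemma 1 it stays nonnegative. So we may assume $x\ge0$.

Reversing the order of the unknowns preserves $A$ and the pattern, so the reversed pair is also tight. By Lemma 1 and the assumed simplicity, either $x$ or $y$ equals its reversal up to sign. Since $x_j=|y_j|$, in both cases

$$x(r,c)=x(m+1-r,m+1-c).\tag{3.7}$$

*Step 2. The shape of $x$.* Normalize $|x|=h^{-2}$, and use the notation (3.2) for $x$. We have $A[x]=A[y]/\kappa=O(h^{-2})$ and

$$M_0[x]=M_0[y]\ge A[y]/\kappa'=(\kappa/\kappa')A[x].$$

By (3.5), $A[x]-M_0[x]=O(1)$. Then (3.4) and Lemma 2 give

$$V(x)-\mu|x|^2=O(1),\qquad E(e)=O(1),\qquad|e|^2=O(h^{-2}).$$

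The first quantity is the sum of the two nonnegative terms $\frac m2(\sum\delta_r^2-\mu|t|^2)$ and $V(e)-\mu|e|^2$. Hence

$$V(e)+H(e)+\sum_r(b'_r+a'_{r+1})^2=O(1).\tag{3.8}$$

Write $t_r=\tau\sin(\pi rh)+t'_r$, with $t'$ orthogonal to the sine vector. The second eigenvalue of the one-dimensional Dirichlet Laplacian is at least $2\mu$. So $\sum(t'_{r+1}-t'_r)^2=O(h)$, and therefore $\max|t'_r|=O(1)$. The normalization and $t\ge0$ give $\tau\sim2/h$. Uniformly in $r$,

$$ht_r=2\sin(\pi rh)+o(1),\qquad pt_r=\pi\sin(\pi rh)+o(1).$$

Let $\mathcal I=\{r:m/4\le r\le3m/4\}$. For small $h$ and $r\in\mathcal I$, we have $ht_r>1$ and $pt_r\ge2$. The same inequalities hold for $t_{r+1}$.

*Step 3. Almost every link between central rows contains a zero.* By (3.8), all but $O(1)$ indices $r\in\mathcal I$ satisfy

$$H(e_r)\le1,\qquad H(e_{r+1})\le1,\qquad|b'_r+a'_{r+1}|\le1.\tag{3.9}$$

Fix such an $r$. For $2\le c\le(m+1)/2$, concavity gives $\varphi_c-\varphi_1\ge(c-1)h$. Thus

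$$x(r,c)-x(r,1)>(c-1)-\sqrt{c-1}\ge0.$$

The same argument applies from the right end, and to row $r+1$. These two rows can therefore vanish only at their ends. By (3.6), $y$ has constant sign in each of them.

If also $b_ra_{r+1}>0$, the two signs agree. In that case

$$|y_r+y_{r+1}|^2\ge|x_r|^2\ge\tfrac m2h^{-2}.$$

On the other hand, $H+S$ is a tridiagonal form, so it takes the same value at $x$ and $y$. Hence

$$V(y)\ge A[y]-A[x]\ge2\mu(\kappa-1)|x|^2=(4-O(h))|x|^2.$$

It follows that $\sum_r|y_r+y_{r+1}|^2=4|x|^2-V(y)=O(h^{-3})$. So only $O(1)$ of the indices satisfying (3.9) have $b_ra_{r+1}>0$.

Put $d_r=b'_r-a'_{r+1}$. If (3.9) holds and $b_r=0$, then $b'_r=-pt_r\le-2$, and so $d_r\le-3$. If instead $a_{r+1}=0$, then $d_r\ge3$. We conclude that

$$|d_r|\ge3\quad\text{for all but }O(1)\text{ indices }r\in\mathcal I.\tag{3.10}$$

By (3.7), we also have $d_{m-r}=-d_r$.

*Step 4. The contradiction.* Extend $e_r$ by zero to all integers $r$, and put

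$$\Sigma=\sum_{k=1}^m\frac1{k^2}\sum_{r\in\mathbb Z}(d_{r+k}-d_r)^2.$$

Since $\sum(d_{r+1}-d_r)^2\le2V(e)=O(1)$, the nonexceptional indices in (3.10) form $O(1)$ intervals on which $d$ has constant sign. One of these has length at least $c_1m$, for a constant $c_1>0$. On its mirror image $d$ has the opposite sign.

For $k\le c_1m$, every residue class modulo $k$ meets both intervals, and all but $O(1)$ classes avoid the exceptional indices. Each such class contains an $r$ with $|d_{r+k}-d_r|\ge6$. Hence

$$\Sigma\ge36\log m-O(1).\tag{3.11}$$

We now bound $\Sigma$ by a discrete form of the standard trace inequality. Let $\hat e(\theta)\in\mathbb C^m$ be the Fourier transform of $e$ in $r$. For $0<|\theta|\le\pi$, put $q=\min(m,\lceil1/|\theta|\rceil)$. Then $\sum_{k\le m}k^{-2}|e^{\mathrm ik\theta}-1|^2=O(q\theta^2)$ and $q|\theta|\le1+\pi$. Averaging over the first $q$ columns gives

$$|\hat e(\theta,1)|^2\le\frac2q|\hat e(\theta)|^2+2q\sum_{c<m}|\hat e(\theta,c+1)-\hat e(\theta,c)|^2.$$

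The same bound holds for column $m$. Multiply by $q\theta^2$ and integrate. Parseval's identity gives $\Sigma=O(V(e)+H(e))$, which is $O(1)$ by (3.8). This contradicts (3.11) for large $m$. □

### 3.3. Preconditioners for the Schur Complement C.

Let $m$ be odd, and let $C$ be the Schur complement of $A$ on the middle row. Conjecture 3 of [9] asserts that tridiagonal preconditioners for $C$ cannot improve on the order $h^{-1/2}$. This order was known for Toeplitz tridiagonal matrices, a result attributed in [9] to Chan and Widlund.

**Theorem 5.** Uniformly for $1\le w<m$, the minimum of $\kappa(M^{-1}C)$ over SPD matrices of bandwidth $w$ lies between two positive constant multiples of $(wh)^{-1/2}$. For $w=1$, as $h\to0$, it equals

$$(1+o(1))\left(2\sqrt2\,\pi\coth(\pi/2)\,h\right)^{-1/2},$$

and a Toeplitz matrix attains this asymptotic value.

*Proof:* Let $\Delta=\operatorname{tridiag}(-1,2,-1)$ have order $m$. Separation of variables [2] gives $C=f(\Delta)$, where

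$$f(\sigma)=2\sinh\eta\,\coth\frac{\eta}{2h},\qquad\cosh\eta=1+\frac\sigma2.$$

The function $f$ is increasing, because $\sinh t/t$ and $t\coth t$ are. From $2\sinh\eta=\sqrt{4\sigma+\sigma^2}$ and $1\le\coth t\le1+1/t$, we get

$$\max(2\sqrt\sigma,\sqrt2\,\sigma)\le f(\sigma)\le2\sqrt\sigma+\sigma+7h,\qquad0<\sigma\le4.\tag{3.12}$$

The extreme eigenvalues of $C$ satisfy $f_{\min}\sim2\pi h\coth(\pi/2)$ and $f_{\max}\to4\sqrt2$.

Let $v$ be the unit vector proportional to $(\sin\pi jh)_j$, and put $z_\theta=(e^{\mathrm ij\theta}v_j)_j$. With $s=2-2\cos\theta\cos\pi h$,

$$(\Delta z_\theta)_j=e^{\mathrm ij\theta}\big(sv_j-\mathrm i(v_{j+1}-v_{j-1})\sin\theta\big).$$

Thus $\Delta[z_\theta]=s$ and $|\Delta z_\theta|^2=s^2+O(\theta^2h^2)$. Hölder's inequality in an eigenbasis of $\Delta$ gives

$$s^{3/2}/|\Delta z_\theta|\le\Delta^{1/2}[z_\theta]\le\sqrt s.$$

Together with (3.12), this yields three estimates:

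- $C[z_\theta]=O(|\theta|+h)$ for all real $\theta$.
- $C[z_\theta]\ge c_2\theta$ for $h\le\theta\le1$, with a constant $c_2>0$.
- $C[z_\theta]\ge(2-o(1))\theta$ if $\theta\to0^+$ and $h/\theta\to0$.

Scale $M$ so that $M\preceq C\preceq\kappa M$. The cosine polynomial $F(\theta)=M[z_\theta]$ has degree at most $w$, and $0\le F(\theta)\le C[z_\theta]\le\kappa F(\theta)$.

The function $R(\theta)=(F(\theta)-F(0))/\theta^2$ is even, bounded on the real line, and entire of type at most $w$. By Bernstein's inequality it varies by at most $\frac12\sup|R|$ on $[0,1/(2w)]$. Hence

$$\sup|R|\le2\sup_{\theta\ge1/(2w)}|R(\theta)|=O(w).$$

So $F(\theta)=O(h+w\theta^2)$. Taking $\theta=\sqrt{h/w}$ proves the lower bound of order $(wh)^{-1/2}$.

For the upper bound take $M=g(\Delta)$, where the polynomial $g$ of degree $w$ is defined by

$$g(2-2\cos\theta)=h+\sum_{k=1}^w\frac{1-\cos k\theta}{k^2}.$$

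For $\pi h\le\theta\le\pi$ this is comparable to $h+\min(w\theta^2,\theta)$, while $f(2-2\cos\theta)\asymp\theta$. On the spectrum of $\Delta$, the ratio $g/f$ therefore lies between constant multiples of $\sqrt{wh}$ and 1.

When $w=1$ we have, more precisely,

$$F(\theta)=F(0)\cos^2(\theta/2)+F(\pi)\sin^2(\theta/2)\le f_{\min}+f_{\max}\theta^2/4.$$

The choice $\theta=2\sqrt{f_{\min}/f_{\max}}$ gives $\kappa\ge(1-o(1))(\sqrt2f_{\min})^{-1/2}$.

Conversely, take the Toeplitz matrix $M=f_{\min}I+\sqrt2\,\Delta$. By (3.12), on the spectrum of $\Delta$,

$$\frac{f(\sigma)}{f_{\min}+\sqrt2\sigma}\le(\sqrt2f_{\min})^{-1/2}+O(1),\qquad\frac{f_{\min}}{f(\sigma)}+\frac{\sqrt2\sigma}{f(\sigma)}\le1+O(\sqrt h).$$

For the last inequality, note that both terms are at most 1. The first is $O(\sqrt h)$ when $\sigma\ge h$, and the second is $O(\sqrt h)$ when $\sigma\le h$. □

## 4. Results for Other Diffusion-Type Operators.

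On the same grid and with the same ordering, now let

$$A[u]=\sum_{\{i,j\}}a_{ij}(u_i-u_j)^2,\qquad1\le a_{ij}\le\Lambda.$$

The sum is over all grid edges, with $u=0$ on the boundary. No smoothness of the coefficients is assumed. For every bandwidth $1\le w<m$, the truncation of $A$ is its tridiagonal part $T$. For these operators the factor 2 can be replaced by one that tends to 1.

**Theorem 6.** Let $w\ge1$ and $m/w\ge500\Lambda^2$. Every SPD matrix $M$ of bandwidth $w$ satisfies

$$\frac2{\pi^2\Lambda h^2}\le\kappa(T^{-1}A)+1\le\left(1+\frac{96\Lambda^2}{\log^2(m/w)}\right)\big(\kappa(M^{-1}A)+1\big).$$

*Proof:* Put $N=T-A$, and let $v\ge0$ be a unit Perron vector, so that $Nv=\rho Tv$. Since $JTJ=T$ and $JNJ=-N$, we have $\kappa(T^{-1}A)+1=2/(1-\rho)$. Also $2I\preceq T\preceq6\Lambda I$. Testing with the lowest eigenvector of the Laplacian gives $1-\rho\le\Lambda\pi^2h^2$. This proves the first inequality.

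Let $d=m+1-c$ be the distance to the right boundary. The discrete Hardy inequality in each row gives

$$\sum_{r,c}v(r,c)^2/d^2\le4A[v]\le24\Lambda(1-\rho).\tag{4.1}$$

Define $x=\chi v$, where

$$\chi(d)=\min\left(1,\frac{2\max(0,\log(d/w))}{\log(m/w)}\right).$$

Then $x$ vanishes in the last $w$ columns and equals $v$ where $d\ge\sqrt{wm}$. By (4.1),

$$|x|^2\ge1-24\pi^2\Lambda^2wmh^2\ge\tfrac12,$$

so $T[x]\ge1$.

The matrix $K=A-(1-\rho)T$ annihilates $v$. Therefore

$$K[x]=-\sum_{i<j}K_{ij}v_iv_j(\chi_i-\chi_j)^2.$$

Only horizontal edges contribute, and on these $-K_{ij}=\rho a_{ij}\le\Lambda$. Using $\log^2(1+1/d)\le1/(d(d+1))$, Cauchy–Schwarz and (4.1), we obtain $K[x]\le96\Lambda^2(1-\rho)/\log^2(m/w)$. Hence

$$\frac{A[x]}{T[x]}\le(1-\rho)\left(1+\frac{96\Lambda^2}{\log^2(m/w)}\right).$$

The argument for (3.3) applies to this $A$ as well. It gives

$$\kappa(M^{-1}A)+1\ge\frac{A[Jx]+A[x]}{A[x]}=\frac{2T[x]}{A[x]},$$

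and the second inequality follows. □

For fixed $\Lambda$, the identity already gives a condition number $O(h^{-2})$. So the optimal tridiagonal condition number has exact order $h^{-2}$, as anticipated in [9, Section 4.2].

## 5. Conclusions.

The sharp form of the comparison between regular splittings is $\kappa_1\le2\kappa_2^2/(\kappa_2+1)$. For Stieltjes matrices, truncation is within a constant factor of every SPD preconditioner of the same pattern when $\lambda\ell^2$ is at least of order $\log^2n$, and this threshold cannot be lowered in general. For the naturally ordered diffusion problems of Section 4, with fixed contrast, optimizing a band of width $o(h^{-1})$ gains nothing to leading order.

Conjectures 1 and 3 of [9] hold, with the constants found above. Conjecture 2 holds with at most finitely many exceptional grids. We have not computed the threshold in Theorem 4, and we do not know whether there are any exceptions.
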